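# A Square-Root Law for Myopic Dynamic Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamic ranking chooses each result after seeing the user's response to the earlier ones. The myopic rule, which always shows the document most likely to be relevant, is known to be no worse than the best static ranking. We compare it with the best *dynamic* ranking. We assume binary relevance and clicks that are independent given the intent, are unaffected by rank, and have intent-independent rates on non-relevant documents. For every distribution of intents, we prove that myopia costs at most a squaring of ranks, in a precise average sense. As a consequence, the myopic rule attains half of the optimal DCG and nDCG when these are computed without a cutoff. The factor is tight. It is also the best possible for algorithms that access the intent distribution through polynomially many calls to a nearly exact probability model. For every other non-increasing rank discount, we determine the worst-case ratio of the myopic rule up to an absolute constant. Finally, we show that adding lookahead with static rollouts can reduce DCG by an unbounded factor.

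## Categories and Subject Descriptors

H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

## General Terms

Algorithms, Theory

## Keywords

Dynamic Ranking, Probability Ranking Principle, Approximation Guarantees

## 1. INTRODUCTION

For a static ranking, sorting by probability of relevance is optimal under measures such as DCG [15]. Once the ranking can react to clicks, this is no longer true. A less probable document may be the better choice, because a click on it reveals many other relevant documents. The best strategy is a tree of results, and finding it is a planning problem.

Brandt, Joachims, Yue and Bank [5] formalized this setting and proposed two algorithms. DYNAMICMYOPIC shows the most probably relevant document given the clicks so far. DYNAMICLOOKAHEAD also credits a document for what its click would reveal. They proved that both are at least as good as the best static ranking. They regarded approximating the best *tree* as intractable in general, and asked which measures and algorithms admit stronger guarantees. Later hardness results for a fixed number of results [11] support this pessimism.

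In this paper, we show that the answer depends on the rank discount, and that it is positive for the discount of DCG. Roughly, what any tree finds by rank $j$, the myopic tree makes up for by rank $j^2$. Such a delay is ruinous under a cutoff, but under a logarithmic discount it costs a factor of two.

We make four contributions. Unless stated otherwise, relevance is binary, DCG has no cutoff, and users follow a click model (Definition 1) that includes the deterministic and noisy users of [5].

First, we prove a square-root law that compares DYNAMICMYOPIC with every ranking tree at once (Theorem 1). It implies that DYNAMICMYOPIC attains half of the optimal DCG and nDCG, whatever the number of documents, the number of intents, or the noise level.

Second, we give a formula for the worst-case ratio of DYNAMICMYOPIC under every non-increasing discount, correct up to an absolute constant (Theorem 2). The same analysis shows that choosing documents whose probability is within a factor $\alpha$ of the best costs only a factor $O(1+\log\alpha)$ in DCG.

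Third, we prove that the factor two cannot be improved by any algorithm that accesses the intent distribution through a probability model. For $n$ documents, this holds even with $2^{n^c}$ calls and relative error $2^{-n^c}$, for a small $c>0$ (Theorem 3). The bound needs no complexity assumption. It does not cover distributions given as explicit tables.

Fourth, we show that DYNAMICLOOKAHEAD has no constant guarantee. Its DCG can be smaller than that of DYNAMICMYOPIC by a factor $\Omega(\log n/\log\log n)$ (Theorem 4).

## 2. RELATED WORK

Our question connects interactive retrieval with the approximability of adaptive search. We know of no earlier constant-factor guarantee for DCG against the optimal unrestricted ranking tree.

**Dynamic Ranking.** The model of [5] extends intent-aware evaluation [2] to interactive rankings. Fuhr [6] gives a ranking principle for a different interactive model. Raman et al. [14] obtain a constant-factor approximation for two-level dynamic rankings, measured against the best two-level ranking. The closest positive result is due to Kamble et al. [12]. For exact feedback and the geometric discount $\lambda^{i-1}$, they show that two greedy policies attain fractions $1-\lambda$ and $(1-\lambda)/(1+\lambda)$ of the adaptive optimum. These fractions vanish as users become more patient.

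**Active Search.** With exact feedback, optimizing Prec@$k$ is Bayesian active search. Garnett et al. [7] show that policies with bounded lookahead can be arbitrarily suboptimal. Jiang et al. [11] rule out constant factors for efficient algorithms with access to conditional probabilities. They also propose a policy that uses the same lookahead as [5]. Our two negative constructions borrow their idea of a few items that jointly encode the location of many targets. Their oracle conditions only on contexts shorter than the budget, whereas DCG requires contexts of every length. The greedy guarantees of adaptive submodularity [8] do not apply here, since a click can increase the value of another document.

**Logarithmic Discounts.** Bansal et al. [3] and Abboud et al. [1] exploit the tolerance of DCG [10] to delays in a static ranking problem with coverage requirements. We use the same tolerance against an adaptive benchmark.

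**Proof Techniques.** Lemma 1 considers the first step at which two coupled processes can differ. Similar arguments underlie attacks on key agreement that repeatedly ask the most likely oracle query [9, 4]. The factor $1-1/e$ in Theorem 2 comes from the standard greedy recurrence [13].

## 3. DYNAMIC RANKED RETRIEVAL

We use the model of [5] for a fixed query with $n$ candidate documents. A user has a *relevance profile* $r\in\{0,1\}^n$ drawn from an arbitrary distribution $P$. When shown document $d$, she responds with $C_d=1$ (expand) or $C_d=0$ (skip).

A *ranking tree* $\Psi$ is a binary tree whose nodes are labeled by documents, with no repetition along a path. The responses select a path $\sigma_1,\sigma_2,\dots$ from the root. A *history* is an initial part of a path together with its responses.

DEFINITION 1. *A user policy is **regular** if, given $r$, the responses $C_d$ are independent and do not depend on where or when $d$ is shown, and if for each $d$ there is a number $\epsilon_d$ such that $P(C_d=1\mid r)=\epsilon_d$ whenever $r_d=0$.*

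The probability of expanding a relevant document may depend arbitrarily on $d$ and $r$. The policy $\pi_{det}$, under which $C_d=r_d$, is regular. So is the policy $\pi_\epsilon$ of [5], which flips each response with probability $\epsilon$.

A *discount* is a non-increasing function $f:\{1,2,\dots\}\to[0,\infty)$ with $f(1)>0$. The utility of a tree is

$$U_f(\Psi)=\mathbb E\sum_i f(i)\,r_{\sigma_i}.$$

DCG is the case $f(i)=1/\log_2(i+1)$. We write DCG@$k$ for the version with $f(i)=0$ for $i>k$.

The measure nDCG divides each user's DCG by its largest possible value $DCG^*(r)$, and is zero if $r=0$. Let $P'(r)\propto P(r)/DCG^*(r)$ for $r\neq0$. The nDCG of any tree under $P$ is a fixed multiple of its DCG under $P'$, and running the algorithms below for nDCG amounts to running them for DCG under $P'$. Every distribution on non-zero profiles arises as some $P'$. Hence guarantees and counterexamples for these algorithms carry over from DCG to nDCG.

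## 4. ALGORITHMS

Both algorithms are from [5]. They are given $P$ and the user policy, and they continue until all $n$ documents have been shown.

### 4.1 Dynamic Myopic Algorithm

For a history $H$, let

$$p(H)=\max_{d\notin H}P(r_d=1\mid H),$$

with $p(H)=0$ if no document remains. DYNAMICMYOPIC shows a document attaining this maximum. Its tree does not depend on $f$. To cover estimated probabilities, we use a relaxation.

DEFINITION 2. *For $\alpha\ge1$, a tree with paths of length $n$ is **$\alpha$-myopic** if, after every history $H$ of positive probability, it shows a document $d$ with $P(r_d=1\mid H)\ge p(H)/\alpha$.*

For example, ranking by estimates that lie within a factor $\kappa$ of the true conditional probabilities gives a $\kappa^2$-myopic tree.

### 4.2 Dynamic Lookahead Algorithm

After a history $H$, DYNAMICLOOKAHEAD scores each remaining document $d$ by the conditional expected utility of the following plan: show $d$, observe the response, and finish with the best static ranking for that response. The best static ranking sorts by conditional probability of relevance. The algorithm shows a document of maximum score and repeats.

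## 5. THEORETICAL ANALYSIS

Fix a regular policy, an $\alpha$-myopic tree, and an arbitrary tree $\Psi$. We run both trees on the same user, generated as follows.

- Draw $r$, together with the responses to the documents relevant under $r$.
- Independently of these, draw independent bits $N_d$ with $P(N_d=1)=\epsilon_d$, one for *every* document.
- Set $C_d=N_d$ whenever $r_d=0$.

Each tree then sees responses with the correct distribution.

Let $X_t$ count the relevant documents in the first $t$ ranks of the myopic tree. Let $Y_j$ count those in the first $j$ ranks of $\Psi$. Both sequences start at $0$ and stay constant after their paths end. Put

$$Z_t=X_t-X_{t-1},\qquad x_t=\mathbb E Z_t,\qquad y_j=\mathbb E[Y_j-Y_{j-1}].$$

Thus $x_t$ and $y_j$ are the probabilities of a relevant document at the respective ranks.

### 5.1 Analyzing a Single Step

LEMMA 1. *Let $H$ be a history of positive probability in the myopic tree. Let $M_j$ be the event that the user's first $j$ documents in $\Psi$ include a relevant document outside $H$. Then $P(M_j\mid H)\le j\,p(H)$.*

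PROOF. Define a *shadow path* in $\Psi$ by responding with $C_d$ at documents $d\in H$ and with $N_d$ at documents $d\notin H$.

Whether the user reaches $H$ is determined by $r$, the responses to relevant documents, and the bits $N_d$ for $d\in H$. The other bits $N_d$ are independent of all these. Given $H$, the shadow path depends only on those other bits, so it is independent of $r$. For each $i$, the probability that its $i$-th document is relevant and outside $H$ is therefore at most $p(H)$.

The shadow response equals the true response at every document in $H$ and at every non-relevant document. Hence the true and shadow paths agree up to and including the first relevant document outside $H$. On $M_j$, that document is among the first $j$ of the shadow path. A union bound finishes the proof. $\square$

Suppose that $H$ is the history before rank $t$. If $Y_j>X_{t-1}$, then $M_j$ occurs. By Definition 2,

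$$P(Y_j>X_{t-1}\mid H)\le \alpha j\,\mathbb E[Z_t\mid H].\tag{1}$$

This also holds for $t>n$, where both sides vanish.

LEMMA 2. *For all $1\le \ell\le j$ and $t\ge1$,*

$$P(Y_j\ge \ell)\le P(X_{t-1}\ge \ell)+\alpha\,\mathbb E\big[Z_t\,(j-\ell+X_t)\,\mathbf 1\{X_t\le \ell\}\big].$$

PROOF. The first term accounts for histories with $X_{t-1}\ge\ell$. Consider any other history $H$, and write $X_{t-1}=u-1$ with $u\le\ell$. Since $Y$ grows by at most one per rank, $Y_j\ge\ell$ implies $Y_{j-\ell+u}\ge u$. Eq. (1) gives

$$P(Y_j\ge\ell\mid H)\le\alpha(j-\ell+u)\,\mathbb E[Z_t\mid H].$$

When $Z_t=1$ we have $X_t=u$. Averaging over $H$ proves the claim. $\square$

### 5.2 Analyzing DCG and nDCG

We now state the main result.

THEOREM 1 (SQUARE-ROOT LAW). *Assume binary relevance and a regular user policy. For every $\alpha$-myopic tree, every ranking tree $\Psi$, and every convex non-increasing function $\psi:(1,\infty)\to[0,\infty)$,*

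$$\sum_{j\ge1}\psi(j+1)\,y_j\;\le\;\alpha\sum_{t\ge1}\psi\big(\sqrt{t+1}\big)\,x_t .\tag{2}$$

The proof applies Lemma 2 to each pair $(\ell,j)$ at a rank near $((\ell+j)/2)^2$. A relevant document found by the myopic tree is then charged in two ways, one for each term of the lemma. This schedule makes the combined charge essentially independent of how many relevant documents came before.

PROOF. Eq. (2) holds for constant $\psi$, because the myopic tree eventually shows every relevant document. Subtracting the limit of $\psi$, we may assume that $\psi$ tends to $0$.

Put $g(j)=\psi(j+1)$ and $\mu_j=g(j)-g(j+1)$. The $\mu_j$ are non-negative and non-increasing, and $\sum_{j\ge a}\mu_j=g(a)$. The left side of Eq. (2) equals

$$\sum_j\mu_j\,\mathbb E Y_j=\sum_{1\le\ell\le j}\mu_j\,P(Y_j\ge\ell).\tag{3}$$

*The schedule.* Split the positive integers into consecutive blocks $B_2,B_3,\dots$ with $|B_m|=\lceil m/2\rceil$. Explicitly,

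$$B_{2s-1}=\{s^2-s,\dots,s^2-1\},\qquad B_{2s}=\{s^2,\dots,s^2+s-1\}.$$

Bound each term of Eq. (3) by averaging Lemma 2 over $t\in B_{\ell+j}$. The event $X_{t-1}\ge\ell$ says that the $\ell$-th relevant document appeared at some unique rank before $t$, and we charge its probability to that rank. Collecting the non-negative terms by rank, and using $\alpha\ge1$, shows that Eq. (3) is at most

$$\alpha\sum_t\mathbb E\big[Z_t\,c(t,X_t)\big].$$

Here, for $t\in B_m$, $s=\lceil m/2\rceil$ and $u\ge1$,

$$c(t,u)=\sum_{j\ge u}\mu_j\,\frac{|\{t'\in B_{u+j}:t'>t\}|}{|B_{u+j}|}\;+\;\frac1s\sum_{j=s}^{m-u}(2j-m+u)\,\mu_j.\tag{4}$$

The first sum comes from the first term of Lemma 2, for the pairs $(u,j)$. The second comes from its second term, for the pairs $(m-j,j)$ with $u\le m-j\le j$. It remains to show that $c(t,u)\le\psi(\sqrt{t+1})$.

*Bounding the charge.* Let $t$ be the $i$-th element of $B_m$, and let $\theta=1-i/s$ be the fraction of $B_m$ that follows $t$. We claim that

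$$c(t,u)\le g(s)+\theta\mu_s.\tag{5}$$

If $u>m/2$, the second sum in Eq. (4) is empty, and the first is at most $g(u)\le g(s)$.

If $u\le m/2$, the first sum equals $\theta\mu_{m-u}+g(m-u+1)$. In the second sum, the coefficients $2j-m+u$ increase with $j$, and their average over $s\le j\le m-u$ is exactly $s$. Since $\mu_j$ is non-increasing, Chebyshev's sum inequality gives

$$\frac1s\sum_{j=s}^{m-u}(2j-m+u)\mu_j\le\sum_{j=s}^{m-u}\mu_j=g(s)-g(m-u+1).$$

Adding the two parts and using $\mu_{m-u}\le\mu_s$ proves Eq. (5).

Finally, convexity of $\psi$ gives

$$g(s)+\theta\mu_s=\psi(s+1)+\theta\big(\psi(s+1)-\psi(s+2)\big)\le\psi(s+1-\theta)=\psi(s+i/s).$$

The description of the blocks shows that $t+1\le s^2+i\le(s+i/s)^2$. As $\psi$ is non-increasing, $c(t,u)\le\psi(\sqrt{t+1})$. $\square$

COROLLARY 1. *For binary relevance and a regular user policy, DYNAMICMYOPIC attains at least half of the DCG of the optimal ranking tree. When run for nDCG, it attains at least half of the optimal nDCG.*

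PROOF. Take $\alpha=1$ and $\psi(v)=1/\log_2v$. Then $\psi(\sqrt{t+1})=2/\log_2(t+1)$. For nDCG, pass to $P'$ as in Section 3. $\square$

OBSERVATION 1. *The factor in Corollary 1 is tight, even under $\pi_{det}$ with pairwise disjoint profiles.*

To see this, let $K=k(k+1)/2$. Take $k$ *deep* profiles of probability $p$ each, where the $i$-th has $k-i+1$ relevant documents. Add $M$ *shallow* profiles with one relevant document each, and give them a probability $p'>p$ arbitrarily close to $p$. All profiles are disjoint.

One tree tries a document from each deep profile in turn, and completes that profile after a click. It serves the $i$-th deep profile at ranks $i,\dots,k$. DYNAMICMYOPIC tries all shallow documents first. Writing $F(v)=\sum_{i\le v}f(i)$, we obtain for every discount

$$\max_\Psi U_f(\Psi)\ge p\sum_{j\le k}jf(j),\qquad U_f(\text{DYNAMICMYOPIC})\le p'F(M)+pKf(M).\tag{6}$$

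For DCG, choose $M=\lceil K/\log_2k\rceil$ and let $k\to\infty$. The first quantity is at least $pK/\log_2(k+1)$. The second is at most $(1+o(1))\,pK/(2\log_2k)$.

### 5.3 Analyzing General Discounts

For a discount $f$ and an integer $\alpha\ge1$, define

$$\rho_\alpha(f)=\sup_{k\ge1}\frac{\alpha\sum_{j\le k}jf(j)}{F\big(\alpha k(k+1)/2\big)}.$$

The next theorem shows that the example above is the worst case for every discount, up to a constant.

THEOREM 2. *Assume binary relevance and a regular user policy. For every discount $f$ and integer $\alpha\ge1$, the optimal utility is at most $\frac{e}{e-1}\rho_\alpha(f)$ times that of any $\alpha$-myopic tree. The worst-case ratio of DYNAMICMYOPIC over all such instances lies between $\frac12\rho_1(f)$ and $\frac e{e-1}\rho_1(f)$.*

PROOF. The lower bound is Eq. (6) with $M=K$, since $Kf(K)\le F(K)$.

For the upper bound, let $G(t)=\mathbb EX_t$ and $b_k=\alpha k(k+1)/2$. Apply Lemma 1 to the history before rank $t$. A relevant document at rank $j$ of $\Psi$ either lies in that history or causes $M_j$. Hence $Y_k\le X_{t-1}+\sum_{j\le k}\mathbf 1\{M_j\}$, and so

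$$\mathbb EY_k\le G(t-1)+b_kx_t\qquad\text{for all }k,t\ge1.\tag{7}$$

For $v\ge0$, let $\Gamma(v)=\min_{t\ge1}\{G(t-1)+vx_t\}$. Only $t\le n+1$ matter in this minimum. The function $\Gamma$ is concave, non-decreasing and eventually constant, with $\Gamma(0)=0$. By Eq. (7), $\mathbb EY_k\le\Gamma(b_k)$.

For an integer $v\ge1$, the definition of $\Gamma$ implies

$$\Gamma(v)-G(t)\le(1-1/v)\big(\Gamma(v)-G(t-1)\big).$$

Iterating from $t=1$ to $v$ gives $G(v)\ge(1-1/e)\Gamma(v)$.

Let $\gamma_k=(\Gamma(b_k)-\Gamma(b_{k-1}))/(\alpha k)$. These slopes are non-negative and non-increasing. We claim that

$$\begin{aligned}
\sum_kf(k)y_k&\le\sum_kf(k)\,\alpha k\gamma_k\\
&\le\rho_\alpha(f)\sum_k\gamma_k\big(F(b_k)-F(b_{k-1})\big)\\
&\le\rho_\alpha(f)\,\frac e{e-1}\sum_tf(t)x_t.
\end{aligned}$$

Each step uses summation by parts: an inequality between all prefix sums of two sequences is preserved under non-negative, non-increasing weights.

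- The first step uses the weights $f(k)$ and the inequality $\mathbb EY_k\le\Gamma(b_k)$.
- The second uses the weights $\gamma_k$ and the definition of $\rho_\alpha$.
- The third uses the weights $f(t)$ and the sequence that equals $\gamma_k$ for $b_{k-1}<t\le b_k$. Its prefix sums interpolate $\Gamma$ linearly, so by concavity they are at most $\Gamma(t)\le\frac e{e-1}G(t)$. $\square$

Thus DYNAMICMYOPIC has a constant guarantee exactly when $\rho_1(f)$ is finite. Table 1 lists values obtained by direct summation.

**Table 1: The quantity $\rho_1(f)$ for common discounts.**

| Measure | $\rho_1(f)$ |
|---|---|
| DCG | at most $4$ |
| Prec@$k$ | $(k+1)/2$ |
| DCG@$k$ | $\Theta(k)$ |
| $f(i)=\lambda^{i-1}$, $0<\lambda<1$ | $1/(1-\lambda)$ |
| $f(i)=i^{-\beta}$, $0<\beta\le2$ | infinite |
| $f(i)=i^{-\beta}$, $\beta>2$ | finite |

For DCG, the guarantee degrades slowly when the assumptions are relaxed.

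COROLLARY 2. *Let $\alpha\ge1$ be an integer. In each of the following cases, the optimal DCG is at most $\frac e{e-1}(4+\log_2\alpha)$ times that of the given tree.*

*(a) Relevance is binary, the policy is regular, and the tree is $\alpha$-myopic.*

*(b) Gains $r_d$ lie in $\{0\}\cup[1,\alpha]$, the policy is regular, and the tree always maximizes the conditional expected gain.*

*(c) Relevance is binary, each user follows one of $\alpha$ regular policies, and the tree is DYNAMICMYOPIC for this mixture. The user's policy is hidden and may be correlated with $r$.*

PROOF. For DCG we have $F(b_k)\ge b_k/(\log_2\alpha+2\log_2(k+1))$. The sum $\sum_{j\le k}jf(j)$ is at most $k(k+1)/2$. It is also at most $k^2/\log_2(k+1)$, because $jf(j)$ increases. Hence $\rho_\alpha\le4+\log_2\alpha$, which proves (a).

The upper bound in Theorem 2 used only Eq. (7), so it suffices to verify that inequality in the other cases.

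In (b), let $X$ and $Y$ sum gains, and let $p(H)$ be the largest conditional probability of a positive gain. Lemma 1 is unchanged. We have $Y_k\le X_{t-1}+\alpha\sum_{j\le k}\mathbf 1\{M_j\}$ and $p(H)\le\mathbb E[Z_t\mid H]$, which give Eq. (7).

In (c), the proof of Lemma 1 applies conditionally on the user's policy $\pi$, since it never uses how the documents of $H$ were chosen. Let $p(H,\pi)$ be the corresponding maximum. Then $P(\pi\mid H)\,p(H,\pi)\le p(H)$. Summing over $\pi$ gives $P(M_j\mid H)\le\alpha j\,p(H)$, and Eq. (7) follows. $\square$

## 6. LIMITS OF MODEL-BASED RANKING

For a new query, a system typically has a learned model of conditional relevance rather than a list of intents [5, Section 7]. We now show that planning with such a model cannot beat the factor two.

Let $\omega$ assign relevance values to any subset of the documents, and let $P(\omega)$ be the probability that $r$ agrees with $\omega$. A *$\tau$-accurate model* is a fixed function that maps each $\omega$ to a number between $(1-\tau)P(\omega)$ and $(1+\tau)P(\omega)$. Conditional probabilities are estimated by ratios of two calls.

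Under $\pi_{det}$, at most $n^2$ calls per session suffice to follow a $\frac{1+\tau}{1-\tau}$-myopic tree. By Theorem 1, its DCG ratio is at most $2\frac{1+\tau}{1-\tau}$.

THEOREM 3. *For every $\delta>0$ there is $c>0$ such that the following holds for infinitely many $n$. Consider any randomized ranking algorithm, with unlimited computing time, that sees only the user's responses and the results of at most $2^{n^c}$ model calls. There are a distribution on binary profiles over $n$ documents and a $2^{-n^c}$-accurate model for which, under $\pi_{det}$, the optimal DCG is at least $2-\delta$ times the algorithm's expected DCG. The same holds for nDCG.*

PROOF. Fix $0<\eta<1/2$ with $(2-\eta)/(1+\eta)>2-\delta$. For a large prime $q$, set

$$w=\lceil q^\eta\rceil,\qquad k=wq,\qquad t_0=\lfloor q^{2-\eta}/6\rfloor,\qquad Q=2^{\lceil q^{\eta/2}\rceil}.$$

*The instance.* Let $W\subseteq\mathbb F_q^{\,q}$ consist of the evaluation vectors of polynomials of degree less than $\lceil(1-\eta)q\rceil$. Then $|W|\ge q^{(1-\eta)q}$, and distinct words agree in fewer than $(1-\eta)q$ coordinates.

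Choose a list $I$ of $w$ independent uniform coordinates. For distinct $a,a'\in W$ and large $q$,

$$P_I(a_I=a'_I)\le(1-\eta)^w\le Q^{-10}.\tag{8}$$

Independently, choose a uniformly random function $\phi:\mathbb F_q^{\,w}\to\{1,\dots,q^3\}$. Give each word $a$ the *label* $\phi(a_I)$.

There is one *key* document $(i,v)$ for each coordinate $i$ and value $v$. There are $k$ *prize* documents for each label. A user is a uniform word $a\in W$. Her relevant documents are the $q$ keys $(i,a_i)$ and the $k$ prizes of her label.

All profiles have the same size, so nDCG is a multiple of DCG. Also $n\le q^6$, so $Q\ge2^{n^c}$ for $c=\eta/12$. We allow $Q$ calls and construct a $(1/Q)$-accurate model.

A tree that knows $I$ and $\phi$ can show all keys for the coordinates in $I$ and then the correct prizes. Its DCG is at least $k/\log_2(2k+1)$.

*The model.* Each $\omega$ determines a set $B$ of words and a set $V$ of labels. A user agrees with $\omega$ exactly when her word is in $B$ and its label is in $V$. Define a *default answer* as follows.

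- If $|B|\le Q^3$, read the labels of all words in $B$ and return the exact probability.
- If $|B|>Q^3$, return $\frac{|B|}{|W|}\cdot\frac{|V|}{q^3}$.

The model returns the default answer when that answer is $(1/Q)$-accurate, and the exact probability otherwise.

*Comparison with a null session.* In a *null session*, all words have independent uniform labels, and every call receives its default answer. We claim that the real session, with random $I$ and $\phi$, can be coupled to agree with a null session except with probability $O(1/Q)$.

A null session is independent of $I$. It reads the labels of at most $Q^4+1$ words, counting the user's own. By Eq. (8), two of these words have the same restriction to $I$ with probability $O(Q^{-2})$. Now run the real instance with default answers, drawing each value of $\phi$ when it is first needed. Until such a collision, the labels read are independent and uniform. So this run can be coupled to equal the null session unless a collision occurs.

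It remains to show that the default answers in this run are accurate. Call $B$ *spread* if two independent uniform words of $B$ have the same restriction to $I$ with probability at most $2/Q^3$. For a fixed $B$ with $|B|>Q^3$, equal words contribute less than $Q^{-3}$ to this probability. Distinct words contribute at most $Q^{-10}$ in expectation over $I$. By Markov's inequality, all such sets in the null session are spread, except with probability $Q\cdot Q^{-7}$.

Fix $I$ and an $\omega$ whose set $B$ is spread. The fraction of $B$ with a label in $V$ is a weighted sum of independent indicators, one for each restriction to $I$. Its mean is $|V|/q^3$, and its squared weights sum to at most $2/Q^3$. By Hoeffding's inequality, it differs from its mean by more than $1/(2Qq^3)$ with probability at most $2\exp(-Q/(4q^6))$. A union bound over the $3^n$ choices of $\omega$ leaves a failure probability below $1/Q$.

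Outside this failure event, every default answer with spread $B$ and non-empty $V$ is $(1/Q)$-accurate. Answers with empty $V$ are exact. This proves the claim.

*Prizes arrive late in a null session.* Modify the null session so that the user skips every prize, and stop it at rank $t_0$. The modification changes nothing until a relevant prize has been shown.

Fix the labels and the algorithm's random choices. The modified session depends on the user only through $t_0$ responses, at most $q$ of which are clicks. The number of such response sequences is at most

$$\sum_{i\le q}\binom{t_0}{i}\le(et_0/q)^q\le2^{-q}|W|.$$

For each sequence, the calls read at most $Q^4$ labels. So a call reads the user's own label with probability at most $Q^42^{-q}$.

Now fix everything except the user's label. Whether a call reads that label does not depend on its value. If no call reads it, the modified session is independent of it, and shows a relevant prize with probability at most $t_0/q^3$.

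*Conclusion.* Adding these bounds, the real session shows a relevant prize by rank $t_0$ with probability at most $1/q$, for large $q$. Some fixed pair $(I,\phi)$ satisfies the same bound. On that instance the algorithm's DCG is at most

$$q+\frac kq+\frac{k}{\log_2(t_0+1)}=(1+o(1))\frac{k}{(2-\eta)\log_2q}.$$

The optimum is at least $(1-o(1))\,k/((1+\eta)\log_2q)$. The ratio exceeds $2-\delta$ for large $q$. $\square$

The proof also shows that a nearly quadratic delay is unavoidable in this access model. Some tree finds $k$ relevant documents by rank $2k$, while the algorithm finds $o(k)$ in expectation by rank $k^{2-3\eta}$.

## 7. EVALUATING THE EFFECT OF LOOKAHEAD

The experiments of [5] found no significant difference between the two dynamic algorithms. Their worst cases are far apart, and the simpler algorithm has the better one.

THEOREM 4. *For infinitely many $n$, there is a distribution on binary profiles over $n$ documents for which, under $\pi_{det}$, the DCG of DYNAMICMYOPIC exceeds that of DYNAMICLOOKAHEAD, and that of every static ranking, by a factor $\Omega(\log n/\log\log n)$.*

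This is close to the largest possible gap, since any ranking of all $n$ documents is within a factor $\log_2(n+1)$ of optimal.

PROOF. Let $f$ be the DCG discount. For a large multiple $w$ of $4$, put $T=2^{w/4}$ and $L=T^2$. There are three kinds of documents.

- There are $3w$ *keys*, each independently relevant with probability $1/2$. They form $w$ triples, whose parities define $z\in\{0,1\}^w$.
- For each $v\in\{0,1\}^w$ there are $w^6$ *prizes*, relevant exactly when $z=v$.
- There are $T+3$ blocks of $L$ *decoys*. Independently of everything else, block $s$ is entirely relevant with probability $p_s=w^4/(sL)$, and entirely non-relevant otherwise.

Then $\log n=\Theta(w)$. Showing the keys and then the correct prizes gives DCG $\Omega(w^6/\log w)$. By Corollary 1, DYNAMICMYOPIC also attains this order.

The expected number of relevant keys and decoys is $3w/2+\sum_sLp_s=O(w^5)$. The best static ranking places all prizes after the decoys, hence after rank $T$. Its DCG is therefore $O(w^5)+w^6f(T)=O(w^5)$.

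We claim that DYNAMICLOOKAHEAD shows no key in the first $T$ ranks of the path on which the user skips everything. Suppose that this holds before rank $t\le T$. Then $z$ is conditionally uniform on at least $2^w-T$ values, so every prize has probability at most $2^{1-w}<p_{T+3}$. Any two keys are jointly independent of $z$, so they remain independent fair bits.

The best static continuation $\sigma$ therefore starts with the keys, followed by the untouched decoy blocks in order of index. Let $u$ be its utility from rank $t$ on. The response to a single key changes no other document's probability. Hence every key has lookahead score at most $u$.

Let $s$ be the fourth untouched block, so that $s\le t+3\le4t$. Consider the following plan.

1. Show one document of block $s$, and then the keys.
2. If that document was relevant, show the rest of block $s$ before the three earlier untouched blocks. Otherwise, show it after them.
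3. Continue as in $\sigma$.

We compare this plan with $\sigma$. Documents that come after block $s$ in $\sigma$ keep their ranks.

Each key moves down one rank. Since $f(i)-f(i+1)\le2/i$, this loses at most $3w/t$.

The three earlier blocks move down $L$ ranks with probability $p_s$, and one rank otherwise. Their relevance is independent of block $s$. By telescoping, moving them down $m$ ranks loses at most $mp_1$. The expected loss is at most $p_1(1+Lp_s)\le2w^8/L\le1/t$.

When block $s$ is relevant, it moves from ranks beyond $3L$ to ranks at most $2L$. This gains at least

$$Lp_s\big(f(2L)-f(3L)\big)\ge\frac{w^4}{4t}\cdot\Omega(w^{-2})=\Omega(w^2/t).$$

For large $w$, the gain exceeds the losses for every $t\le T$. Some decoy thus has score greater than $u$, so no key is chosen. This proves the claim.

Each of the first $T$ documents on the all-skip path therefore has prior probability at most $p_1$. The user leaves this path within $T$ ranks with probability at most $Tp_1=w^4/T$. Prizes contribute at most $w^6(w^4/T+f(T))=O(w^5)$, so the DCG of DYNAMICLOOKAHEAD is $O(w^5)$. The ratio is $\Omega(w/\log w)$, as required. $\square$

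## 8. DISCUSSION AND FUTURE WORK

The guarantees rest on one feature of retrieval: a document that is very unlikely to be relevant is also very unlikely to produce an informative response. If some tree could still find new relevant documents quickly, then some document is reasonably likely to be relevant now. Lemma 1 can fail for interfaces with purely informative actions, such as clarifying questions. Our coupling also does not cover click probabilities that depend on rank.

The absence of a cutoff is essential for the factor two. By Theorem 2, the worst-case ratio of DYNAMICMYOPIC for DCG@$k$ and Prec@$k$ grows linearly in $k$. The choice between truncated and full-list evaluation therefore decides whether planning can be worth more than a constant factor.

Two questions remain open. Theorem 3 uses exponentially many profiles, and we do not know whether a polynomial-time algorithm can beat the factor two when all profiles are listed in the input. Our results also do not cover average precision, which is not determined by a rank discount.

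## 9. CONCLUSIONS

For binary relevance and regular user policies, ranking by conditional probability of relevance obeys a square-root law against every ranking tree. It therefore attains half of the optimal DCG and nDCG without a cutoff. No algorithm with polynomially many calls to a nearly exact model guarantees a larger fraction, and lookahead with static rollouts guarantees no constant fraction. For other discounts, a single formula describes the worst-case loss of the myopic rule up to an absolute constant.

## 10. REFERENCES

[1] A. Abboud, V. Cohen-Addad, E. Lee, and P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. In *ICALP*, 2022.

[2] R. Agrawal, S. Gollapudi, A. Halverson, and S. Ieong. Diversifying search results. In *WSDM*, 2009.

[3] N. Bansal, K. Jain, A. Kazeykina, and J. Naor. Approximation algorithms for diversified search ranking. In *ICALP*, 2010.

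[4] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal: An $O(n^2)$-query attack on any key exchange from a random oracle. In *CRYPTO*, 2009.

[5] C. Brandt, T. Joachims, Y. Yue, and J. Bank. Dynamic ranked retrieval. In *WSDM*, 2011.

[6] N. Fuhr. A probability ranking principle for interactive information retrieval. *Information Retrieval*, 11(3):251–265, 2008.

[7] R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. In *ICML*, 2012.

[8] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[9] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

[10] K. Järvelin and J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. *ACM Transactions on Information Systems*, 20(4):422–446, 2002.

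[11] S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, and R. Garnett. Efficient nonmyopic active search. In *ICML*, 2017.

[12] V. Kamble, N. Fawaz, and F. Silveira. Sequential relevance maximization with binary feedback. arXiv:1503.01910, 2015.

[13] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[14] K. Raman, T. Joachims, and P. Shivaswamy. Structured learning of two-level dynamic rankings. In *CIKM*, 2011.

[15] S. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 33(4):294–304, 1977.
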